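# The multi-index matching problem freezes like the random energy model for every $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $d$-index matching (axial assignment) problem with independent uniform costs. For every fixed $d\ge3$, including $d=3$, we prove that it has a frozen glass phase. The entropy density vanishes at a finite inverse temperature $\beta_c$. Beyond it, the Gibbs measure condenses on a few mutually distant matchings with Poisson–Dirichlet weights. The gaps between the lowest energies converge to those of a Poisson process of density $e^{\beta_cE}$. The same constant $\beta_c$ is the exponential decay rate of the limiting cost distribution in the optimal matching. The mean overlap of any two of the lowest matchings tends to the mean equilibrium overlap at $\beta_c$. The proof adds no perturbation to the Hamiltonian and uses no second moment computation. It does not give the values of $\beta_c$ or of the ground state energy, and it does not show that the overlap is self-averaging.

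---

The random energy model (REM) [1] is the simplest picture of a glass: at a positive temperature it runs out of entropy and condenses on finitely many configurations. The cavity method predicts the same behavior for some systems whose energies are strongly correlated. Proofs of this kind of behavior have mostly come from sharp moment computations, as for isolation in the symmetric perceptron [2] and for the deepest minima of the pure spherical spin glass [3]. For diluted systems there is a general structure theory based on the Ghirlanda–Guerra identities [4,5]. It adds a perturbation to the Hamiltonian, which preserves the free energy density but not the individual low-lying levels.

Random matching is a natural test case. With two indices the optimum is essentially unique [6], and the replica symmetric free energy is correct at every temperature [7]. For the multi-index matching problem (MIMP) with $d\ge3$ indices, Martin, Mézard and Rivoire [8,9] predicted a transition to a frozen phase of isolated configurations, as in the REM. They supported this with numerical work for $d=3$ and $d=4$. On the rigorous side, Frankston, Kahn, Narayanan and Park [10] found the order of magnitude of the optimum. Villani and Yang [11] showed that a matching planted in a sparse random hypergraph is isolated.

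In this work we prove the freezing transition and the REM statistics for every $d\ge3$. We first show that the distribution of costs inside a low-energy matching is deterministic, and that distinct equilibrium matchings are far apart. The main step shows that an expensive hyperedge of one such matching is almost never used by another. Expensive hyperedges therefore act as an independent random energy attached to each matching, and the model supplies its own perturbation.

***The random MIMP —*** Fix $d\ge3$, and let $S_1,\dots,S_d$ be sets of $M$ sites each. A *tuple* consists of one site from each set. A *matching* is a family of $M$ tuples covering every site once. The tuples have independent costs, uniform on $[0,N]$ with $N=M^{d-1}$. With this scaling the lowest energies are extensive.

The energy $H(\sigma)$ of a matching is the sum of its costs. We write
$$Z=\sum_\sigma e^{-\beta H(\sigma)},\qquad \mu(\sigma)=\frac{e^{-\beta H(\sigma)}}Z,\qquad q(\sigma,\tau)=\frac{|\sigma\cap\tau|}M .$$
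Let $\nu_\sigma$ be the empirical distribution of the $M$ costs in $\sigma$. Let $\omega_0,\omega_1,\dots$ be the matchings in increasing order of their energies $E_0<E_1<\cdots$.

For $0<\alpha<1$, the Poisson–Dirichlet law $\mathrm{PD}(\alpha)$ is the law of the sequence $\Gamma_i^{-1/\alpha}/\sum_j\Gamma_j^{-1/\alpha}$. Here $\Gamma_1<\Gamma_2<\cdots$ is a rate one Poisson process on $(0,\infty)$. We write "w.h.p." for "with probability tending to one".

**Theorem.** *For every $d\ge3$ there are constants $\beta_c\in(0,1)$, $e_0<\infty$ and $\eta>0$, and a continuous probability density $n_c$ on $[0,\infty)$, such that the following hold as $M\to\infty$.*

*(a) Freezing. For every $\beta>0$, $-\ln Z/(\beta M)$ converges in probability to a deterministic $C^1$ function $f(\beta)$. Also $E_0/M\to e_0$ in probability. The entropy density $s=\beta^2f'$ is positive for $\beta<\beta_c$, and $f(\beta)=e_0$ for $\beta\ge\beta_c$.*

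*(b) Condensation. For every $\beta>0$,*
$$\mathbb E\sum_\sigma\mu(\sigma)^2\to\max(0,\,1-\beta_c/\beta).$$
*For $\beta>\beta_c$, the weights $(\mu(\omega_i))_{i\ge0}$ converge in law to $\mathrm{PD}(\beta_c/\beta)$.*

*(c) Lowest levels. The gaps $E_i-E_{i-1}$, $i\ge1$, converge in finite-dimensional distributions to independent exponential variables of rates $i\beta_c$.*

*(d) Costs. For each fixed $i$, $\nu_{\omega_i}$ converges weakly in probability to $n_c(x)\,dx$. Moreover $x^{-1}\ln n_c(x)\to-\beta_c$ as $x\to\infty$.*

*(e) Overlaps. For fixed $i\ne j$, w.h.p. $q(\omega_i,\omega_j)\le1-\eta$, and*
$$\mathbb E\,q(\omega_i,\omega_j)\to q_c:=1-n_c(0)/\beta_c>0 .$$
*The number $q_c$ is also the limiting mean overlap of two Gibbs samples at $\beta_c$. In any joint subsequential limit of the overlaps and gaps, each of these overlaps is independent of the gaps, and its law does not depend on $(i,j)$.*

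***Poissonian costs —*** It is convenient to let a tuple carry several costs. An *edge* $a$ is a tuple together with a cost $\xi_a>0$, and a matching is now a set of $M$ edges covering every site once. The edges form a Poisson process $G$, with rate $\rho_t(\xi)\,d\xi/N$ on the tuple $t$. The model is *homogeneous* if $\rho_t=\rho$ does not depend on $t$ and $1/L\le\rho\le L$ for a constant $L$. It is *standard* if $\rho\equiv1$.

If $\xi_t$ is the lowest cost on $t$ in the standard model, the variables
$$u_t=N(1-e^{-\xi_t/N})\tag{1}$$
are independent and uniform on $[0,N]$. We prove the theorem for the standard model and use (1) at the end to return to uniform costs.

The symbols $\mathbb P$ and $\mathbb E$ refer to $G$ together with independent Gibbs samples $\sigma,\tau,\sigma^1,\sigma^2,\dots$. Brackets $\langle\cdot\rangle$ denote the Gibbs average at fixed $G$. Constants $C$ do not depend on $M$.

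We use three standard facts about Poisson processes [12].

- The *Mecke formula*: the expectation of a sum over distinct points of $G$ equals the corresponding integral over points added to $G$.
- The *Harris inequality*: an increasing and a decreasing function of $G$ are negatively correlated.
- The *Poincaré inequality*: $\operatorname{Var}X\le\int\mathbb E(X(G+a)-X(G))^2\,da$, where $da$ is the intensity measure.

For a list $A$ of sites, $Z_A$ is the partition function with these sites deleted. We set $Z_A=0$ if a site is repeated. An edge or tuple in the subscript stands for its sites. For a uniformly random tuple $t$, put $y=\beta^{-1}\ln(Z_t/Z)$. An edge of cost $x$ added on $t$ is occupied with Gibbs probability
$$p(x)=\frac1{1+e^{\beta(x-y)}}.\tag{2}$$

Let $F_M(\rho)=\mathbb E\ln Z$, which is nondecreasing in $\rho$. If all $\rho_t\le L$, then $\mathbb EZ\le(L/\beta)^M$. Jensen's inequality applied to $\langle e^{\beta H/2}\rangle=Z(\beta/2)/Z(\beta)$ then gives
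$$\tfrac\beta2\,\mathbb EH(\sigma)\le M\ln(2L/\beta)-F_M(\rho).\tag{3}$$
If a change of costs turns $H,Z$ into $H',Z'$, Jensen's inequality also gives
$$\ln Z'\ge\ln Z-\beta\langle H'-H\rangle.\tag{4}$$

The only result on matchings that we import is the bound $\mathbb EE_0\le C_dM$ for uniform costs [10].

**Lemma 1.** *In a homogeneous model, $\mathbb EE_0\le C_dLM$. Every moment of $H(\sigma)/M$ is bounded, uniformly in $M$ and locally uniformly in $\beta$. For bounded $\epsilon\ge0$,*
$$F_M(\rho+\epsilon)\le F_M(\rho)+C\epsilon M.\tag{5}$$

*Proof.* In (1) we have $\xi_t\le2u_t$ when $u_t\le N/2$. So [10] gives $\mathbb P(E_0>CM)\le1/2$ in the standard model. That model is the union of $j$ independent copies of itself with costs multiplied by $j$. Hence $\mathbb P(E_0>CjM)\le2^{-j}$. A homogeneous model contains a standard one with costs multiplied by $L$, which proves the first claim.

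For $v>0$ we have $\mu(H>vM)\le e^{\beta E_0-\beta vM/2}Z(\beta/2)$. Therefore
$$\mathbb P(H(\sigma)>vM)\le\mathbb P(E_0>vM/4)+e^{-\beta vM/4}(2L/\beta)^M,\tag{6}$$
which bounds the moments.

Finally let $R(\xi)=\int_0^\xi\rho$. The map $\xi\mapsto R^{-1}(R(\xi)+\epsilon\xi)$ sends the intensity $\rho+\epsilon$ to $\rho$ and multiplies each cost by at most $1+L\epsilon$. Now (4) gives (5). ∎

***Thermodynamics —*** We need the limiting free energy to be differentiable under changes of the costs. This will follow from a comparison: averaging the intensities cannot lower $F_M$ by an extensive amount. The comparison is in the spirit of the interpolation method [13].

**Lemma 2.** *Split each $S_r$ into classes of at least $M/L$ sites. Suppose that $\rho_t\le L$ depends only on the classes of the sites of $t$. Suppose also that its average $\bar\rho$ over all tuples is at least $1/L$, and that $F_M(\rho)\ge-LM$. Then*
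$$F_M(\bar\rho)\ge F_M(\rho)-CM^{3/4},\qquad C=C(d,\beta,L).$$

*Proof.* Fix a site $v$ and condition on the edges not containing it. Then $Z=\sum_{a\ni v}e^{-\beta\xi_a}Z_a$, and the numbers $Z_a$ are fixed by the conditioning. For $u>0$, the conditional expectation of $e^{-uZ}$ is thus the exponential of a linear function of $(\rho_t)_{t\ni v}$. In particular it is convex. Since $\ln z=\int_0^\infty(e^{-u}-e^{-uz})\,du/u$, the function $F_M$ is concave in $(\rho_t)_{t\ni v}$.

Fix $r$, and let $\rho'$ be the average of $\rho_t$ over the site of $t$ in $S_r$. Define a random intensity $\tilde\rho$ by giving each $v\in S_r$, independently, the intensities of a uniformly chosen site of $S_r$. Put $\epsilon=M^{-1/4}$. Every tuple has exactly one site in $S_r$, so Jensen's inequality, applied site by site, gives
$$F_M(\rho'+\epsilon)\ge\mathbb E\,F_M(\tilde\rho+\epsilon).$$

After a permutation of $S_r$, $\tilde\rho$ agrees with $\rho$ except at a set $V\subset S_r$ with $\mathbb E|V|\le C\sqrt M$. In the model $\rho$, multiply the costs of all edges meeting $V$ by $L/\epsilon$. The resulting intensity is at most $\tilde\rho+\epsilon$. By (3) and the symmetry within classes, the edge of $\sigma$ covering a given site has mean cost at most $C$. So by (4) the multiplication lowers $F_M$ by at most $C|V|/\epsilon$. We obtain
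$$F_M(\rho'+\epsilon)\ge F_M(\rho)-CM^{3/4}.$$
Repeat this for $r=1,\dots,d$, enlarging $L$ at each step. The final intensity is $\bar\rho+d\epsilon$, and (5) removes the term $d\epsilon$. ∎

Take two homogeneous systems with intensities $\rho_1,\rho_2$ and sizes $M_1,M_2$, where $1/2\le M_1/M_2\le2$. Their disjoint union has size $M=M_1+M_2$ and intensity $(M/M_i)^{d-1}\rho_i$ on block $i$. Lemma 2 gives
$$F_M\Big(\frac{M_1\rho_1+M_2\rho_2}M\Big)\ge F_{M_1}(\rho_1)+F_{M_2}(\rho_2)-CM^{3/4}.$$
By a theorem of de Bruijn and Erdős [14], a sequence that is superadditive for such pairs of sizes, up to an increasing error $\varphi(M)$ with $\sum\varphi(M)/M^2<\infty$, has a limiting slope. Hence $\Phi(\rho)=\lim F_M(\rho)/M$ exists for homogeneous $\rho$. It is finite by Lemma 1 and (3), and
$$\Phi(\rho_1)+\Phi(\rho_2)\le2\,\Phi\big((\rho_1+\rho_2)/2\big).\tag{7}$$

Next we show that a small fraction of the edges carries little energy. For $0<\delta<1/2$, let $H^\delta(\sigma)$ be the total cost of the $\lceil\delta M\rceil$ most expensive edges of $\sigma$.

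**Lemma 3.** *In a homogeneous model, $\limsup_M\mathbb EH^\delta(\sigma)/M\le C\sqrt\delta$ with $C$ independent of $\delta$. Moreover $M^{-1}\ln Z\to\Phi(\rho)$ in probability.*

*Proof.* Put $K=\lceil\delta M\rceil$. Let $Z^{(K)}$ be the partition function of the partial matchings with $M-K$ edges.

Enlarge the system as follows. For each ordered pair $r\ne r'$, add to $S_{r'}$ a class $S_{rr'}$ of $K$ new sites. On each tuple made of an old site of $S_r$ and one site from each $S_{rr'}$, place edges at rate $\sqrt\delta\,\rho(\xi)\,d\xi/K^{d-1}$. The new system has size $M'=M+(d-1)K$ and average intensity $(M/M')(1+d\sqrt\delta)\rho$.

A partial matching with $M-K$ old edges leaves $K$ old sites uncovered in $S_r$. Together with the classes $S_{rr'}$, these form a homogeneous system of size $K$ and intensity $\sqrt\delta\rho$, independent of the old edges. By Lemma 1, its mean log partition function is at least $-CK/\sqrt\delta$. Jensen's inequality over the partial matchings now gives
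$$\mathbb E\ln Z^{\rm new}\ge\mathbb E\ln Z^{(K)}-CK/\sqrt\delta .$$
Since $\ln Z^{(K)}\ge-\beta E_0$, Lemma 2 applies to the new system, with $L$ depending on $\delta$. Using (5) we get
$$\limsup_M M^{-1}\mathbb E\ln Z^{(K)}\le\Phi(\rho)+C\sqrt\delta .$$

Let $Y=\sum_{a\in G}e^{-\beta\xi_a/2}$, so that $\mathbb EY\le2LM/\beta$. Separating the $K$ most expensive edges of each matching gives $Z\langle e^{\beta H^\delta/2}\rangle\le Z^{(K)}Y^K/K!$. Hence
$$\tfrac\beta2\,\mathbb EH^\delta(\sigma)\le\mathbb E\ln Z^{(K)}-F_M(\rho)+K\ln\frac{2eLM}{\beta K},$$
and the first claim follows.

By the Poincaré inequality, $\operatorname{Var}\ln Z\le CM(1+\mathbb Ey_+^3)$. Since $p(x)\ge1/2$ for $x\le y$, the Mecke formula gives
$$\frac M{6L}\,\mathbb Ey_+^3\le\mathbb E\sum_{a\in\sigma}\xi_a^2\le\mathbb E\big[H(\sigma)H^\delta(\sigma)\big].$$
As $\delta$ is arbitrary, the first claim and the moment bounds show that the middle term is $o(M^2)$. So $\operatorname{Var}\ln Z=o(M^2)$. ∎

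From now on the model is standard, and $\Phi_\beta$ denotes $\Phi(1)$ as a function of $\beta$. A *test function* is either $\phi(\xi)=\xi$ or a smooth function with compact support in $(0,\infty)$. By the Mecke formula, $n_M(x)=\mathbb Ep(x)$ is the density of $\mathbb E\nu_\sigma$.

**Proposition 4.** *The function $\Phi_\beta$ is $C^1$. For each $\beta$, $n_M$ converges pointwise to a continuous nonincreasing probability density $n$. The law $\nu=n\,dx$ has mean $-\Phi'_\beta$. For every test function $\phi$ and every $\epsilon>0$ there is $c>0$ such that w.h.p.*
$$\mu\big(|\nu_\sigma(\phi)-\nu(\phi)|>\epsilon\big)\le e^{-cM}.\tag{8}$$
*The same limits hold if the system of size $M$ is taken at inverse temperature $\beta_M\to\beta$.*

*Proof.* For small $h$, replace every cost $\xi$ by $\xi+h\phi(\xi)$. This gives a homogeneous model with intensity $\rho_h=1-h\phi'+O(h^2)$, uniformly in $\xi$. By (7) and (5),
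$$\Phi(\rho_h)+\Phi(\rho_{-h})\le2\Phi(1)+Ch^2 .$$
The function $h\mapsto\Phi(\rho_h)$ is convex, so it is differentiable at $0$. By Lemma 3,
$$M^{-1}\ln\langle e^{-\beta hM\nu_\sigma(\phi)}\rangle\to\Phi(\rho_h)-\Phi(1)$$
in probability. This remains true along $\beta_M\to\beta$, because each partition function is monotone in $\beta$ and each limit is continuous in $\beta$. Chernoff's bound now gives (8), with some constant in place of $\nu(\phi)$. For $\phi(\xi)=\xi$ we find that the convex function $\Phi_\beta$ is differentiable, hence $C^1$, and that the constant is $-\Phi_\beta'$.

The densities $n_M$ are nonincreasing, bounded by one and uniformly Lipschitz, and their means are bounded. Their integrals against compactly supported test functions converge. So they converge locally uniformly to a probability density $n$. For fixed $\beta$, Lemmas 1 and 3 show that the laws $n_M\,dx$ are uniformly integrable, since
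$$\sum_{a\in\sigma,\ \xi_a>x}\xi_a\le H^\delta+H\,\mathbf 1(H>\delta xM).$$
Hence $\nu$ has mean $-\Phi'_\beta$. ∎

Until the end of the proof of Proposition 8 we allow an arbitrary sequence $\beta_M\to\beta\in(0,\infty)$. We write $\beta$ for $\beta_M$ in formulas at finite $M$.

***Hard constraints and isolation —*** The count in the next proof is the same as in the planted model [11]. The Harris inequality makes it valid for a Gibbs sample at any temperature, although the Gibbs and planted laws need not be close.

**Proposition 5.** *There is $\eta=\eta(\beta)>0$ such that w.h.p. either $\sigma=\tau$, or*
$$|\tau\setminus\sigma|\ge\eta M\quad\text{and}\quad H(\tau\setminus\sigma)\ge e^{\eta/4}M .$$

*Proof.* For $k\ge1$ and $\lambda>0$, let $X(\sigma,G)$ count the matchings that contain exactly $k$ edges outside $\sigma$, these edges having total cost at most $\lambda M$. By the Mecke formula,
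$$\mathbb EX(\sigma,G)=\int d\sigma\;e^{-\beta H(\sigma)}\,\mathbb E\Big[\frac{X(\sigma,G+\sigma)}{Z(G+\sigma)}\Big].$$
For fixed $\sigma$, the numerator increases with $G$ and $1/Z(G+\sigma)$ decreases. The same integral with $X$ replaced by one equals one. So by the Harris inequality, $\mathbb EX(\sigma,G)$ is at most the mean of $X$ for a fixed $\sigma$. Choose the $k$ edges to be removed, rematch their sites, and integrate over the new costs. This gives
$$\mathbb EX(\sigma,G)\le\binom Mk(k!)^{d-1}\frac{(\lambda M/N)^k}{k!}\le\lambda^ke^{-k(k-1)/2M}.\tag{9}$$
The last step uses $(k!/M^k)^{d-3}\le1$, which holds because $d\ge3$.

By Proposition 4, for each $x$,
$$\frac1M\sum_{a\in\tau}(\xi_a-x)_+=\frac{H(\tau)}M-\nu_\tau(\min(\xi,x))\to\int(\xi-x)_+\,d\nu$$
in probability. The limit is small for large $x$. It follows that the largest cost in $\tau$ is $o(M)$ in probability, and that w.h.p. $H^\eta(\tau)\le M/2$ for some $\eta>0$.

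Now put $k=|\tau\setminus\sigma|$ and fix $k_0$. The range $1\le k<k_0$ has vanishing probability, by (9) with arbitrarily small $\lambda$. The range $k_0\le k\le\eta M$ has probability at most $2^{1-k_0}+o(1)$, by (9) with $\lambda=1/2$. Let $k_0\to\infty$. Finally, for $\lambda=e^{\eta/4}$ the sum of (9) over $k\ge\eta M$ tends to zero. ∎

From (2) we have $p'=-\beta p(1-p)$. The Mecke formula therefore gives
$$\frac1M\,\mathbb E\sum_{a\in\tau\setminus\sigma}\phi(\xi_a)=-\frac1\beta\int_0^\infty\phi\,n_M'\,dx.\tag{10}$$
The choices $\phi(\xi)=\xi$ and $\phi=1$ give the exact identities
$$\mathbb EH(\tau\setminus\sigma)=\frac M\beta,\qquad 1-\mathbb E\,q(\sigma,\tau)=\frac{n_M(0)}\beta.\tag{11}$$
The first identity and Proposition 5 imply
$$b:=\beta\limsup_M\mathbb P(\sigma\ne\tau)\le e^{-\eta/4}<1.\tag{12}$$
Thus for $\beta\ge1$ two Gibbs samples coincide with probability bounded away from zero.

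For a compactly supported test function $\phi\ge0$, (10) and (8) give $\nu(\phi')\le b\,\nu(\phi)$. Hence
$$e^{bx}n(x)\ \text{is nondecreasing}.\tag{13}$$
Note that $n(0)>0$, since $n$ is a nonincreasing probability density.

***Expensive edges are not shared —*** By (13), an edge of large cost $x$ is occupied with probability at least of order $e^{-bx}$. We show that if two different Gibbs samples share this edge, then the rest of the system can absorb a few deleted sites at bounded cost. The edge is then needed only when its own sites lack cheap alternatives. This has probability about $e^{-x}$, which is negligible because $b<1$.

Let $I=[x,x+1]$. Define a measure $Q$ on quadruples $(G,\sigma,\tau,a)$ by
$$Q(A)=\frac1M\,\mathbb E\sum_{a\in\sigma\cap\tau,\ \xi_a\in I}\mathbf 1(\sigma\ne\tau)\,\mathbf 1_A ,$$
and let $|Q|$ be its total mass. Events may also involve additional random choices, which are averaged over. If $A$ does not involve $a$, Proposition 4 gives
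$$Q(A)\le\nu(I)\,\mathbb P(A)+o(1).\tag{14}$$

Let $B$ be a list of independent uniform sites, $d-1$ from each $S_r$. Its length is $m=d(d-1)$.

**Lemma 6.** *For every $\gamma>0$ there is $c>0$, independent of $x$, such that*
$$\limsup_M Q(Z_{a,B}<cZ_a)\le\gamma\,\nu(I).$$

*Proof.* We generate $B$ as follows. Choose independent uniform edges $g=(g_1,\dots,g_m)$ of $\tau$. From $g_i$ take its site in a prescribed set $S_r$, each set being prescribed $d-1$ times. Given $(G,\sigma,\tau,a)$, the resulting list has the law of $B$. Let $U$ be the list of the remaining sites of $g$. It has $(d-1)^2$ sites in each set.

Call an edge *cheap* if its cost is at most $K_0$. Call $(G,\sigma,\tau,a,g)$ *regular* if:

1. the edges $a,g_1,\dots,g_m$ are pairwise disjoint, and the $g_i$ are cheap;
2. $\tau\setminus\sigma$ contains at least $\eta M/2$ cheap edges;
3. every edge of $\sigma$ meeting $U$ is cheap.

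Given $(G,\sigma,\tau)$, each site of $U$ is uniform in its set. Suppose $\nu(K_0,\infty)<\eta/2$. Then by (14) and Propositions 4 and 5, the irregular configurations have $Q$-mass at most $dm\,\nu(K_0,\infty)\,\nu(I)+o(1)$. Fix $K_0$ so that this is at most $\gamma\nu(I)/3+o(1)$.

Write $\mu_G(a)$ for the Gibbs probability that $a$ is occupied, and put
$$\Theta(G)=\frac1M\sum_{a\in G,\ \xi_a\in I}\mu_G(a)\in[0,1].$$
By Proposition 4, $\Theta(G)\to\nu(I)$ in probability. Below, sums over $a$ and $g$ run over edges of $G$ satisfying condition 1, with $\xi_a\in I$.

*Step 1: a positive fraction of further deletions has bounded cost.* Let $\ell=(d-1)^3$, and let $D$ be a list of independent uniform sites, $\ell$ from each set. For $0<\theta<1$ define
$$R_D(G)=\frac{e^{-\beta\xi_a}Z_{a,g,D}(G)}{Z(G)},\qquad\pi_\theta(G)=\mathbb P_D\big(R_D(G)\ge\theta\big).$$
Both depend on $a$ and $g$. We claim that
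$$\limsup_MQ(\text{regular},\ \pi_\theta<\theta)\le3\sqrt\theta\,(3K_0/\eta)^\ell K_0^m\,\nu(I).\tag{15}$$

For large $M$, condition 2 provides at least $(\eta M/3)^\ell$ lists $w$ of $\ell$ distinct cheap edges in $\tau\setminus(\sigma\cup g)$. Insert the sum over $w$, divide by this number, and apply the Mecke formula to $w$. The mass in (15) is then at most
$$\Big(\frac{3K_0}\eta\Big)^{\ell}\frac1{M^{1+m}}\,\mathbb E\sum_{a,g}\mu_{G+w}(a\in\sigma,\ \sigma\cap w=\emptyset)\;\mu_{G+w}(a,g,w\subset\tau)\;\mathbf 1\big(\pi_\theta(G+w)<\theta\big).$$
Here $w$ consists of $\ell$ independent uniform cheap edges, independent of $G$. Its list of sites has the law of $D$, and we call it $D$.

The first factor in the sum equals $\mu_G(a)Z(G)/Z(G+w)$. The second is at most $\min(1,R_D(G))$. We distinguish two cases.

If $Z(G+w)>Z(G)/\sqrt\theta$, the summand is at most $\sqrt\theta\,\mu_G(a)$.

Otherwise $R_{D'}(G+w)\ge\sqrt\theta\,R_{D'}(G)$ for every list $D'$, because adding edges cannot decrease the numerator. The indicator then forces $\pi_{\sqrt\theta}(G)<\theta$. This last event does not involve $w$. On it, the average of $\min(1,R_D(G))$ over $w$ is at most $\theta+\sqrt\theta$.

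So the average of the summand over $w$ is at most $3\sqrt\theta\,\mu_G(a)$. The number of cheap edges is Poisson with mean $K_0M$, and $\Theta(G)\to\nu(I)$. This proves (15). Fix $\theta$ so that its right side is at most $\gamma\nu(I)/3$.

Let $z=z(G,a,g)$ be the largest number with $\mathbb P_D(Z_{a,g,D}\ge z)\ge\theta$. It depends only on the edges disjoint from $a$ and $g$. Since $Z\ge e^{-\beta\xi_a}Z_a$,
$$\pi_\theta\ge\theta\quad\Longrightarrow\quad z\ge\theta Z_a.\tag{16}$$

*Step 2: the sites of $U$ can be covered again.* Let $K_1>K_0$ and $c_1=\inf_Me^{-\beta_MK_1|U|}$. Call an edge *marked* if it meets $U$ and its cost lies in $(K_0,K_1]$. Let $G^-$ be $G$ without the marked edges. It contains $a$ and $g$, and it determines $z$. By condition 3, $\sigma\subset G^-$. Since $\mu_G(a\in\sigma\subset G^-)\le\mu_{G^-}(a)$,
$$Q(\text{regular},\ Z_{a,B}<c_1z)\le\frac1{M^{1+m}}\,\mathbb E\sum_{a,g}\mu_{G^-}(a)\,\mathbf 1(Z_{a,B}<c_1z).\tag{17}$$
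Apply the Mecke formula to $g$. This replaces $M^{-m}\sum_g$ by $K_0^m$ times an average over $m$ independent uniform cheap edges added to the process. Given $g$, the marked edges form a Poisson process independent of $G^-$.

Up to a uniform error $o(1)$ in total variation, the marked edges can be described as follows. Each site of $U$ has an independent $\mathrm{Poisson}(K_1-K_0)$ number of them, and their other sites are independent and uniform. Suppose that every site of $U$ has at least $J$ of them. Form $J$ disjoint families, each with one edge at each site of $U$. The other sites of one family include $(d-1)^3=\ell$ sites from each set. So the families give $J$ independent copies of $D$.

If one of these copies satisfies $Z_{a,g,D}\ge z>0$, we use its family to cover $U$ and obtain $Z_{a,B}\ge c_1z$. If $z=0$, this inequality is trivial. Given $(G^-,a,g)$, the indicator in (17) thus has mean at most $\epsilon+o(1)$, where
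$$\epsilon=(1-\theta)^J+|U|\;\mathbb P\big(\mathrm{Poisson}(K_1-K_0)<J\big).$$
Hence (17) is at most $(\epsilon+o(1))K_0^m\,\mathbb E\Theta(G^-)$.

Given $g$, the process $G^-$ is a standard process with $g$ added, conditioned on having no marked edge. That event has probability at least $e^{-K_1|U|}$. If $P$ is the number of cheap edges in a standard process $G$, the Mecke formula gives
$$\mathbb E|\Theta(G^-)-\nu(I)|\le e^{K_1|U|}\,\mathbb E\Big[\Big(\frac P{K_0M}\Big)^m|\Theta(G)-\nu(I)|\Big]\to0 .$$
Choose $J$, and then $K_1$, so that $\epsilon K_0^m\le\gamma/3$.

We have discarded mass at most $\gamma\nu(I)+o(1)$. On what remains, (16) gives $Z_{a,B}\ge c_1\theta Z_a$. None of $K_0,\theta,J,K_1$ depends on $x$. ∎

**Proposition 7.** *As $x\to\infty$, $\limsup_M|Q|=o(\nu(I))$.*

*Proof.* We have $b\le\beta$, and $b<1$ by (12). Fix $\kappa$ with $b<\kappa<\min(1,2\beta)$, and put $\gamma_0=(1-\kappa)^d/2$. Given $\gamma>0$, take $c$ from Lemma 6. Call a tuple $t$ *mobile* if
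$$\mathbb P_B(Z_{t,B}\ge cZ_t)\ge1-\gamma_0 .$$
This depends only on the edges disjoint from $t$. By Lemma 6 and Markov's inequality, the edges $a$ on non-mobile tuples have $Q$-mass at most $\gamma\nu(I)/\gamma_0+o(1)$.

For $\xi\in I$, (2) gives $p(\xi)^2\le\min(1,e^{2\beta(y-x)})\le e^{\kappa(y-x)}$. So by the Mecke formula the remaining mass is at most
$$e^{-\kappa x}\,\mathbb E\big[e^{\kappa y}\,\mathbf 1(t\text{ mobile})\big].\tag{18}$$

Condition on $t$ and on the edges disjoint from it, and suppose $t$ is mobile. At each site of $t$, consider the edges meeting $t$ only there. Their costs form $d$ independent Poisson processes of rate $r_M=(1-1/M)^{d-1}$. Take the $j$th cheapest edge at each of the $d$ sites. Let $T_j$ be their total cost and $B_j$ the list of their other sites.

The variable $T_j$ is a sum of $dj$ independent exponentials of rate $r_M$. The lists $B_j$ are independent of the costs and of each other, and they have the law of $B$ conditioned to avoid $t$. Each therefore satisfies $Z_{t,B_j}\ge cZ_t$ with probability at least $1-\gamma_0$. For the first $j$ at which this happens, $Z\ge e^{-\beta T_j}cZ_t$, that is, $y\le T_j-\beta^{-1}\ln c$. The expectation in (18) is thus at most
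$$c^{-\kappa/\beta}\sum_{j\ge1}\gamma_0^{\,j-1}(1-\kappa/r_M)^{-dj},$$
which stays bounded as $M\to\infty$.

By (13), $\nu(I)\ge n(0)e^{-b(x+1)}$. Since $\kappa>b$, the limit superior of (18) is $o(\nu(I))$ as $x\to\infty$. Finally let $\gamma\to0$. ∎

***The frozen phase —*** We now integrate by parts in the costs of the expensive edges. Deriving identities of Ghirlanda–Guerra type from differentiability is a known idea [4,15], as is their use to identify the weights of the REM [16]. Here Proposition 7 turns them into identities for the event that two matchings are *equal*.

**Proposition 8.** *There is $\alpha(\beta)\in[0,1]$ such that $\mathbb P(\sigma\ne\tau)\to\alpha(\beta)$ along every sequence $\beta_M\to\beta$. It satisfies*
$$\lim_{x\to\infty}x^{-1}\ln n(x)=-\beta\,\alpha(\beta).\tag{19}$$
*Let $\Psi$ be a bounded function of the overlaps of $\sigma^1,\dots,\sigma^k$, and let $k_1$ be the number of these samples equal to $\sigma^1$. Then*
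$$\mathbb E\Big[\Psi\cdot\Big(\mathbf 1(\sigma^{k+1}=\sigma^1)-\frac{k_1-\alpha(\beta)}k\Big)\Big]\to0.\tag{20}$$

*Proof.* Fix a nonzero smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$. Let $\phi_x(\xi)=\phi(\xi-x)$. By (13) and the monotonicity of $n$, the numbers $\nu(\phi_x)$, $\nu(I)$ and $n(x)$ are comparable, uniformly in $x$. Put
$$R_l=\frac1M\sum_{a\in\sigma^1\cap\sigma^l}\phi_x(\xi_a).$$

The value of $\Psi$ on given matchings does not depend on the costs. So for any edge $a$,
$$\frac\partial{\partial\xi_a}\langle\Psi\,\mathbf 1_{a\in\sigma^1}\rangle=-\beta\Big\langle\Psi\,\mathbf 1_{a\in\sigma^1}\Big(\sum_{l=1}^k\mathbf 1_{a\in\sigma^l}-k\,\mathbf 1_{a\in\sigma^{k+1}}\Big)\Big\rangle .$$
The Mecke formula and an integration by parts give the exact identity
$$\mathbb E\big[\Psi\,\nu_{\sigma^1}(\phi_x')\big]=\beta\,\mathbb E\Big[\Psi\cdot\Big(\sum_{l=1}^kR_l-kR_{k+1}\Big)\Big].$$

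By Proposition 4, we may replace $\nu_{\sigma^1}(\phi_x')$ by $\nu(\phi_x')$ in the limit. By Propositions 4 and 7,
$$\limsup_M\mathbb E\big|R_l-\nu(\phi_x)\mathbf 1(\sigma^l=\sigma^1)\big|\le\epsilon(x)\,\nu(\phi_x),$$
where $\epsilon(x)\to0$ as $x\to\infty$. Put $\alpha_x=\nu(\phi_x')/(\beta\nu(\phi_x))$. For $|\Psi|\le1$ we obtain
$$\limsup_M\Big|\mathbb E\big[\Psi\cdot\big(k_1-\alpha_x-k\,\mathbf 1(\sigma^{k+1}=\sigma^1)\big)\big]\Big|\le2k\,\epsilon(x).$$

Take $k=1$ and $\Psi=1$. Then every limit point of $\mathbb P(\sigma\ne\tau)$ is within $2\epsilon(x)$ of $\alpha_x$. So $\mathbb P(\sigma\ne\tau)$ converges as $M\to\infty$, $\alpha_x$ converges as $x\to\infty$, and the two limits agree. The common limit $\alpha(\beta)$ does not depend on the sequence $\beta_M$, because $\alpha_x$ does not. Letting $x\to\infty$ gives (20). Finally $\frac d{dx}\ln\nu(\phi_x)=-\beta\alpha_x$, which gives (19). ∎

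*Proof of (a).* The limit $f=-\Phi_\beta/\beta$ exists and is $C^1$, by Lemma 3 and Proposition 4. The same results give
$$-M^{-1}\ln\mu(\sigma)\to\Phi_\beta-\beta\Phi'_\beta=s(\beta)$$
in probability. Thus $s\ge0$. It is continuous, and it is nonincreasing because $\Phi_\beta$ is convex.

If $s(\beta)>0$, then $\mathbb P(\sigma=\tau)=\mathbb E\mu(\sigma)\to0$. So $\alpha(\beta)=1$, and (12) forces $\beta<1$. On the other hand, (11) gives $-\Phi'_\beta\ge1/\beta$. So $\Phi_\beta$ is not linear, and $s$ is not identically zero. Hence $\{s>0\}=(0,\beta_c)$ for some $\beta_c\in(0,1]$.

The function $\alpha$ is continuous, since the convergence in Proposition 8 holds along every sequence $\beta_M\to\beta$. Therefore $\alpha(\beta_c)=1$, and (12) gives $\beta_c<1$.

For $\beta\ge\beta_c$ we have $f'=0$, so $f$ equals a constant $e_0$. There both $-\ln Z/(\beta M)$ and $H(\sigma)/M$ tend to $e_0$, and $E_0/M$ lies between them. ∎

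*Proof of (b), (c) and (d).* Let $n_c$ be the density $n$ at $\beta_c$. By (19), its decay rate is $\beta_c$.

Fix $\beta>\beta_c$. A Gibbs sample at $\beta$ has energy $Me_0+o(M)$, so its Gibbs weight at $\beta_c$ is $e^{-o(M)}$. By (8) at $\beta_c$, its cost distribution converges to $n_c\,dx$. Thus $n=n_c$ at $\beta$, and (19) gives
$$\alpha(\beta)=\beta_c/\beta .$$
Since $\alpha=1$ on $(0,\beta_c]$, this proves the first claim of (b).

Partition the positive integers by putting $l$ and $l'$ in the same block when $\sigma^l=\sigma^{l'}$. By symmetry, (20) also holds with any $\sigma^l$, $l\le k$, in place of $\sigma^1$. So the partition converges in law to the one in which $k+1$ joins an existing block of size $j$ with probability $(j-\alpha)/k$. This is the Chinese restaurant process with parameters $(\alpha,0)$, whose ranked block frequencies have law $\mathrm{PD}(\alpha)$ [17]. Convergence in law of exchangeable partitions is equivalent to convergence in law of their ranked frequencies [18]. Our ranked frequencies are the weights $\mu(\omega_i)$, which proves (b).

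Consequently the gaps
$$E_i-E_{i-1}=\frac1\beta\ln\frac{\mu(\omega_{i-1})}{\mu(\omega_i)}$$
converge jointly to $\beta_c^{-1}\ln(\Gamma_{i+1}/\Gamma_i)$. The ratios $\Gamma_i/\Gamma_{i+1}$ are independent with laws $\mathrm{Beta}(i,1)$. This proves (c).

Each weight $\mu(\omega_i)$ has an almost surely positive limit. So any property that holds w.h.p. for $(\sigma,\tau)$ holds w.h.p. for $(\omega_i,\omega_j)$. Applied to Proposition 4, this proves (d). ∎

***Overlaps —*** We prove (e), again at a fixed $\beta>\beta_c$. The last observation, applied to Proposition 5, gives $q(\omega_i,\omega_j)\le1-\eta$ w.h.p.

Pass to a subsequence along which the weights and overlaps converge jointly, to $W=(W_i)$ and $(q_{ij})$. Since $\sum W_i=1$, the ranks $i_1,i_2,\dots$ of the Gibbs samples converge along with them. Given $W$ and $(q_{ij})$, the limiting ranks are independent with law $W$.

In (20), take $\Psi$ to be a continuous function of $q(\sigma^1,\sigma^2)$ times the indicator of a given partition of $\{1,\dots,k\}$, with $k\ge2$. We find that the restaurant rule still holds conditionally on $q_{i_1i_2}$. Given $i_1\ne i_2$, the whole partition is therefore independent of $q_{i_1i_2}$.

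The partition determines $W$ through its block frequencies. The $W_i$ are almost surely distinct, so it also determines $i_1$ and $i_2$. Hence, for $i\neq j$, the conditional law of $q_{ij}$ given $W$ depends on neither $W$ nor $(i,j)$. The limiting gaps are functions of $W$, so this proves the independence claim.

The second identity in (11) now reads
$$\frac{\beta_c}\beta\,(1-\mathbb Eq_{ij})=\frac{n_c(0)}\beta .$$
So $\mathbb Eq_{ij}=q_c$ for every subsequence. The same identity at $\beta_c$ shows that the mean overlap of two Gibbs samples there tends to $q_c$. That mean equals $\int\mathbb Ep^2\,dx\ge\int n_M^2\,dx$, so $q_c\ge\int n_c^2\,dx>0$. ∎

***Back to uniform costs —*** Couple the two models by (1), and mark quantities of the uniform model with a superscript $u$. Its matchings correspond to the Poissonian matchings that use only the cheapest edge on each tuple. Call these *simple*.

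The largest cost in a Poissonian Gibbs sample is $o(M)$ in probability. By (9) with $k=1$, the sample is therefore simple w.h.p. Since $N\ge M^2$, it also satisfies
$$0\le H-H^u\le\sum_{a\in\sigma}\frac{\xi_a^2}{2N}\to0$$
in probability. So there is a random set $A$ of simple matchings, with $\mu(A)\to1$ in probability, on which $H-H^u\to0$ uniformly.

The bound (6) holds for the uniform model with the same proof, and $E_0^u\le E_0$. So for a large constant $C$, $\mu^u(H^u\le CM)\to1$ in probability. On the set $\{H^u\le CM\}$, the difference $H-H^u$ is bounded by a constant. The part of this set outside $A$ thus contributes $O(Z\mu(A^c))=o(Z)$ to $Z^u$.

It follows that $Z^u/Z\to1$ and that the total variation distance between $\mu^u$ and $\mu$ tends to zero, both in probability. For $\beta>\beta_c$ the limiting weights are positive and distinct. So for each fixed $i$, w.h.p. $\omega_i^u=\omega_i$, and $E_i^u-E_i\to0$ in probability. All parts of the theorem carry over. ∎

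***Discussion —*** We have proved that the MIMP freezes into a few distant configurations for every $d\ge3$. By (c), the number of matchings within $\Delta$ of the ground state energy converges in law to a geometric variable with mean $e^{\beta_c\Delta}$. So the growth rate of the density of states equals the inverse freezing temperature, as observed numerically in [8]. Part (d) adds that $\beta_c$ is already determined by the limiting cost distribution of the ground state.

The contrast with two indices is sharp. There, every nearly optimal matching shares almost all its edges with the optimum [6]. For $d\ge3$ this already fails for the second best matching. Its energy exceeds the optimum by $O(1)$, yet it differs from the optimum in a positive fraction of its tuples.

Two predictions of [8] are not proved here. The first is that $f$, $\beta_c$ and $e_0$ take their replica symmetric values, which for $d=3$ would give $\beta_c\simeq0.412$ and $e_0\simeq3.126$. We have shown only that $1/e_0\le\beta_c<1$, the lower bound coming from (11). The second is that the overlap of two low-lying matchings concentrates at $q_c$. Our results would also be compatible with further replica symmetry breaking above the level of single configurations.
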